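\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{\textsf{Cox processes whose stochastic intensity favours recent
arrivals under every exposure}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate of a counting process is a known exposure times a hidden positive
process $\Lambda$. We ask when later arrivals always raise the stochastic
intensity, whatever the exposure. For $\Lambda$ stationary, ergodic,
non-constant and continuous in every $L^p$, $p<\infty$, we give a necessary and
sufficient condition, which includes the Markov property. We then prove that
this condition forces $\Lambda$ to be either a birth-death chain on a convex and
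log-concave sequence of levels, or a diffusion with $\sigma^2(x)/x$ increasing
and $\sigma^2(x)/x^2$ decreasing. The two extreme volatilities are attained by
the square-root diffusion and by the exponential Ornstein--Uhlenbeck process.
Under the same assumptions, the latter is the only example among continuous,
strictly increasing transforms of Gaussian processes.
\end{abstract}

MSC 2020 \textit{subject classification}: 60G55, 60G35, 60J60, 60E15.

\section{Introduction}

The model studied in this paper is the following. Let
$\Lambda=\{\Lambda_t\}_{t\ge0}$ be a measurable process which cannot be
observed. We assume throughout that
\begin{equation}\label{H}
\Lambda_t>0\ \text{a.s.\ for each }t,\qquad
t\mapsto\Lambda_t\ \text{is continuous in $L^p$ for each }p<\infty .
\end{equation}
Let $c$ be a known positive step function, the \emph{exposure}. Given
$\Lambda$, let $\{N_t\}_{t\ge0}$ be a Poisson process with rate
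$c(t)\Lambda_t$ and arrival times $T_1<T_2<\dots$. After a history
\[
h_t=\{T_1=t_1,\dots,T_k=t_k,\ T_{k+1}>t\},\qquad 0<t_1<\dots<t_k<t,
\]
the intensity of $N$ in its internal filtration is, by Bayes' formula,
\begin{equation}\label{mu}
\mu_t(h_t)=c(t)\,
\frac{E\big[\Lambda_t\,\Lambda_{t_1}\cdots\Lambda_{t_k}\,
e^{-\int_0^tc(s)\Lambda_sds}\big]}
{E\big[\Lambda_{t_1}\cdots\Lambda_{t_k}\,e^{-\int_0^tc(s)\Lambda_sds}\big]} .
\end{equation}

For two histories with the same $t$ and $k$, write $h_t''\unrhd h_t'$ if
$t_i''\ge t_i'$ for all $i$. De Santis and Spizzichino \cite{DS} introduced the
inequality
\begin{equation}\label{rec}
h_t''\unrhd h_t'\quad\Longrightarrow\quad\mu_t(h_t'')\ge\mu_t(h_t').
\end{equation}
They obtained it when $\Lambda$ jumps once, from a given level to a higher one,
at a change point with arbitrary law $G$. (They also let the levels depend on
$N_t$; we return to this in Section~\ref{s6}.) We say that $\Lambda$ has the
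\emph{recency property} if (\ref{rec}) holds for all $t$, all $k$ and all
exposures $c$. Our aim is to find out which processes have this property.

Some notation is needed. The words increasing and decreasing are used in the
weak sense. Let $\mathcal E$ be the set of functions $f(x)=x^ae^{-bx}$ with
$a=0,1,\dots$ and $b\ge0$. Let $\W_t$ be the set of \emph{weights}
\[
W=f_1(\Lambda_{s_1})\cdots f_n(\Lambda_{s_n}),\qquad
f_i\in\mathcal E,\quad s_i\in[0,t],
\]
and let $P_W$ be the probability defined by $E_W[Z]=E[WZ]/E[W]$. A law $p$ on
the plane is \emph{totally positive of order two} (TP$_2$) if
\begin{equation}\label{tp}
p(A\times B)\,p(A'\times B')\ge p(A\times B')\,p(A'\times B)
\end{equation}
for all intervals such that $A$ lies to the left of $A'$ and $B$ to the left of
$B'$.

\begin{theorem}\label{t1}
Assume (\ref{H}), and assume either that $\Lambda_0$ is a constant or that
$\Lambda$ is stationary and ergodic. Then $\Lambda$ has the recency property if
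and only if the following three conditions hold:
\begin{itemize}
\item[(i)] $\Lambda$ is a Markov process;
\item[(ii)] for $s<t$, the law of $(\Lambda_s,\Lambda_t)$ is TP$_2$;
\item[(iii)] for $s<t$ and $W\in\W_s$, the function
$y\mapsto y^{-1}E_W[\Lambda_s\,|\,\Lambda_t=y]$ has a decreasing version.
\end{itemize}
In that case, inserting a further arrival in $h_t$ never lowers $\mu_t(h_t)$.
\end{theorem}

Our main result describes the stationary processes that can satisfy these
conditions. Nothing is assumed about their paths or their state space.

\begin{theorem}\label{t2}
Let $\Lambda$ satisfy (\ref{H}) and be stationary, ergodic and not constant.
Let $S$ be the support of $\Lambda_0$ in $(0,\infty)$. If $\Lambda$ has the
recency property, then one of the following holds.
\begin{itemize}
\item[a)] $S$ is a discrete set $\{\dots<\lambda_j<\lambda_{j+1}<\dots\}$,
$\Lambda$ is a birth-death chain on $S$, and
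\[
\lambda_{j+1}-\lambda_j\ \text{is increasing in }j,\qquad
\lambda_{j+1}/\lambda_j\ \text{is decreasing in }j.
\]
\item[b)] $S$ is an interval, and $\Lambda$ has the law of a reversible
diffusion with continuous paths that spends zero time at the endpoints. Inside
$S$ its generator is $\frac12\sigma^2(x)\frac{d^2}{dx^2}+\beta(x)\frac d{dx}$,
where $\sigma>0$ and
\begin{equation}\label{vol}
\frac{\sigma^2(x)}x\ \text{is increasing},\qquad
\frac{\sigma^2(x)}{x^2}\ \text{and}\ \frac{\beta(x)}x\ \text{are decreasing}.
\end{equation}
\end{itemize}
\end{theorem}

Both cases occur, and for some standard families the answer is explicit.

\begin{theorem}\label{t3}
\begin{itemize}
\item[a)] Let $X$ be a stationary ergodic Gaussian process with standard normal
marginals and continuous covariance. Let $F:\mathbb R\to(0,\infty)$ be
continuous and strictly increasing, with all moments of $F(X_0)$ finite. Then
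$F(X)$ has the recency property if and only if $X$ is an Ornstein--Uhlenbeck
process and $F(x)=Ce^{\kappa x}$ for some $C,\kappa>0$.
\item[b)] Let $Z$ be the stationary square-root (Cox--Ingersoll--Ross)
diffusion $dZ=\theta(\alpha-Z)dt+\sqrt{2\theta Z}\,dB$, with $\alpha,\theta>0$,
and let $p>0$. Then $Z^p$ has the recency property if and only if $p\ge1$.
\item[c)] Let $J$ be the sum of $n$ independent copies of a stationary
irreducible Markov chain on $\{0,1\}$. Then $\ell+\kappa J$ has the recency
property for all $\ell,\kappa>0$.
\end{itemize}
\end{theorem}

The volatility of $Z^p$ is proportional to $x^{1-1/(2p)}$, and that of
$e^{\kappa X}$ to $x$. So a volatility $x^\gamma$ occurs in Theorem~\ref{t2} if
and only if $\frac12\le\gamma\le1$.

\begin{remark}
Asking for (\ref{rec}) under every exposure is the counterpart of letting $G$ be
arbitrary in \cite{DS}. Indeed, the time change $t\mapsto\int_0^tc$ turns the
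exposure into $1$, and in the change-point model its only other effect is to
alter $G$. The requirement is also natural in applications, where $c$ is the
usage of a device or the size of a portfolio, and is not under the control of
whoever models $\Lambda$. Our necessary conditions depend on it: they are not
claimed when (\ref{rec}) is known for a single exposure only.
\end{remark}

Section~\ref{s2} shows that large exposures allow us to condition the inequality
on a value of $\Lambda$. Theorems~\ref{t1}, \ref{t2} and \ref{t3} are proved in
Sections~\ref{s3}, \ref{s4} and \ref{s5}. Section~\ref{s6} contains applications
and comments on the hypotheses.

Counting processes whose intensity is monotone in the history were studied by
Kwieci\'nski and Szekli \cite{KS}. Apart from \cite{DS}, the closest work is in
credibility theory, where the age of claims was taken up in \cite{PGB}. Purcaru
and Denuit \cite{PD} showed that suitable positive dependence of the hidden rates
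makes predictions increase with the past counts; the last assertion of
Theorem~\ref{t1} follows from (i) and (ii) in the same way. Pinquet \cite{Pi}
studied when the weights of the best \emph{linear} predictor are nonnegative for
all exposures. Ahn, Jeong and Lu \cite{AJL} showed, in discrete time, that an
AR(1) correlation orders these weights by age, while a merely decreasing
correlation need not. The present results concern the exact Bayesian predictor.
The link between total positivity and processes that skip no state is due to
Karlin and McGregor \cite{KM}; see \cite{Ka} for total positivity in general.

\section{Weights and auxiliary Poisson observations}\label{s2}

We first restate the recency property in terms of weights. For
$0\le r\le s\le t$ and $W\in\W_t$ we consider the inequalities
\begin{align}
E_{W\Lambda_r}[\Lambda_t]&\le E_{W\Lambda_s}[\Lambda_t],\label{R}\\
E_{W}[\Lambda_t]&\le E_{W\Lambda_s}[\Lambda_t].\label{A}
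\end{align}
The first moves an arrival from $r$ to $s$. The second adds an arrival at $s$.

\begin{lemma}\label{lw}
$\Lambda$ has the recency property if and only if (\ref{R}) holds for all
$r\le s\le t$ and $W\in\W_t$. If (\ref{A}) always holds, inserting an arrival
never lowers $\mu_t(h_t)$.
\end{lemma}

\begin{proof}
By (\ref{H}) and H\"older's inequality, the ratio in (\ref{mu}) is a continuous
symmetric function of $(t_1,\dots,t_k)\in[0,t]^k$. Hence (\ref{rec}) says that
this function is increasing in each variable on $[0,t]^k$. This is (\ref{R}) with
$W$ replaced by a product of values of $\Lambda$ times
$\exp(-\int_0^tc\Lambda)$.

By (\ref{H}), $\int_0^tc\Lambda$ is an $L^2$ limit of Riemann sums
$\sum b_i\Lambda_{s_i}$ with $b_i\ge0$. Conversely, each such sum is the $L^2$
limit of $\int_0^tc_\varepsilon\Lambda$, where
$c_\varepsilon=\varepsilon+\varepsilon^{-1}\sum b_i1_{I_i}$ and
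$I_i\subset[0,t]$ is an interval of length $\varepsilon$ containing $s_i$. The
inequalities pass to these limits. The second assertion follows from the same
Riemann sums.
\end{proof}

The next lemma is Doob's martingale argument for Bayesian consistency
\cite{Do49}, applied to Poisson observations.

\begin{lemma}\label{lp}
Let $X>0$ and $Z$ be random variables, with $Z$ integrable. Let $\Pi$ be a
standard Poisson process independent of $(X,Z)$, and put $\xi_n=\Pi(nX)$, so that
\begin{equation}\label{bayes}
E[Z\,|\,\xi_n=a]=\frac{E[ZX^ae^{-nX}]}{E[X^ae^{-nX}]}.
\end{equation}
\begin{itemize}
\item[a)] Almost surely, $\xi_n/n\to X$ and $E[Z\,|\,\xi_n]\to E[Z\,|\,X]$.
\item[b)] If (\ref{bayes}) is decreasing in $a$ for each $n$, then
$x\mapsto E[Z\,|\,X=x]$ has a decreasing version.
\end{itemize}
\end{lemma}

\begin{proof}
a) The first limit is the law of large numbers. The likelihood of
$(\xi_1,\dots,\xi_n)$ is proportional to $X^{\xi_n}e^{-nX}$, so
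$E[Z\,|\,\xi_n]=E[Z\,|\,\xi_1,\dots,\xi_n]$. This martingale converges to
$E[Z\,|\,\xi_1,\xi_2,\dots]$. Up to null sets, the conditioning $\sigma$-field
lies between $\sigma(X)$ and $\sigma(X,\Pi)$, so the limit is $E[Z\,|\,X]$.

b) Write $E[Z\,|\,X]=\rho(X)$ and take an independent copy $(X',\xi'_n)$. On
$\{X<X'\}$ we eventually have $\xi_n<\xi'_n$. By a), $\rho(X)\ge\rho(X')$ a.s.\ on
this event. Thus, for the law of $X$, $\rho$ agrees almost everywhere with the
decreasing function $x\mapsto\operatorname{ess\,inf}_{(0,x]}\rho$.
\end{proof}

\begin{proposition}\label{pin}
Fix $r\le s\le t$ and $u\in[0,t]$. If (\ref{R}) holds for all $W\in\W_t$, then for
each $W\in\W_t$ it also holds under $P(\cdot\,|\,\Lambda_u=x)$, for almost every
value $x$ of $\Lambda_u$. The same is true of (\ref{A}).
\end{proposition}

\begin{proof}
Take $X=\Lambda_u$ in Lemma~\ref{lp}. By (\ref{bayes}), the inequality for the
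weight $W\Lambda_u^ae^{-n\Lambda_u}$ is the inequality for $W$ under
$P(\cdot\,|\,\xi_n=a)$. So it holds conditionally on $\xi_n$. Let $n\to\infty$ in
each of the four expectations involved.
\end{proof}

We also need the following standard property of TP$_2$ laws, in a form that does
not require a density.

\begin{lemma}\label{ltp}
Let $(X,Y)$ have a TP$_2$ law $p$. Let $g>0$ be measurable and $\psi$ increasing,
with $g(Y)$ and $\psi(Y)g(Y)$ integrable. Then
$E[\psi(Y)g(Y)\,|\,X]/E[g(Y)\,|\,X]$ is an increasing function of $X$. The same
holds with $X$ and $Y$ exchanged.
\end{lemma}

\begin{proof}
Let the interval $A$ lie to the left of $A'$. Suppose first that $g$ and $\psi$
take constant values $g_i,\psi_i$ on consecutive intervals $B_1,\dots,B_m$. Then
\begin{multline*}
E[\psi g;X\in A']\,E[g;X\in A]-E[\psi g;X\in A]\,E[g;X\in A']\\
=\sum_{i<j}g_ig_j(\psi_j-\psi_i)
\big[p(A\times B_i)p(A'\times B_j)-p(A\times B_j)p(A'\times B_i)\big]\ge0 .
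\end{multline*}
By approximation the left side is nonnegative for general $g$ and $\psi$. The
claim follows by martingale convergence along dyadic partitions of the range of
$X$. Definition (\ref{tp}) is symmetric in the two coordinates.
\end{proof}

\section{Conditional independence and proof of Theorem \ref{t1}}\label{s3}

The reason for the Markov property is simple. Once $\Lambda_s$ is known, an
arrival at time $s$ carries no information. An earlier arrival counts for no more
than this one, and for no less than no arrival at all. So it carries no
information about the future either.

\begin{proof}[Proof of necessity]
By Lemma~\ref{lw} we have (\ref{R}). We first deduce (\ref{A}). If $\Lambda_0$ is
a constant, take $r=0$. If $\Lambda$ is stationary and ergodic, let $W^T$ be the
weight $W$ shifted forward by $T$. For $0\le r\le T$, (\ref{R}) and stationarity
give
\[
E[W^T\Lambda_r\Lambda_{T+t}]\le E_{W\Lambda_s}[\Lambda_t]\;E[W^T\Lambda_r].
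\]
Average over $r\in[0,T]$. The average of $\Lambda_r$ tends to $E\Lambda_0>0$ in
$L^2$ as $T\to\infty$, and the law of $(W^T,\Lambda_{T+t})$ does not depend on
$T$. The limit is (\ref{A}).

\emph{Condition (i).} Fix $r_1,\dots,r_n\le s<t$. Write $E^x$ for expectation
given $\Lambda_s=x$, and take
\[
W=\exp\Big(-\sum_{i=1}^nb_i\Lambda_{r_i}-b\Lambda_t\Big).
\]
By Proposition~\ref{pin}, for almost every $x$ and all positive rational
$b_1,\dots,b_n,b$,
\[
E^x_W[\Lambda_t]\le E^x_{W\Lambda_{r_i}}[\Lambda_t]
\le E^x_{W\Lambda_s}[\Lambda_t]=E^x_W[\Lambda_t].
\]
Therefore
\[
\frac{\partial^2}{\partial b_i\,\partial b}\log E^x[W]
=\Cov^x_W(\Lambda_{r_i},\Lambda_t)=0,\qquad i=1,\dots,n,
\]
and by continuity this holds for all positive parameters. So the joint Laplace
transform factorizes. Hence $\Lambda_t$ and $(\Lambda_{r_1},\dots,\Lambda_{r_n})$
are independent given $\Lambda_s$, which is the Markov property.

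\emph{Condition (ii).} Take standard Poisson processes $\Pi,\Pi'$, independent of
each other and of $\Lambda$, and put
\[
p_n(i,j)=P\big(\Pi(n\Lambda_s)=i,\ \Pi'(n\Lambda_t)=j\big)
=\frac{n^{i+j}}{i!\,j!}E\big[\Lambda_s^i\Lambda_t^je^{-n\Lambda_s-n\Lambda_t}\big].
\]
These numbers are positive, and (\ref{A}) gives
$p_n(i,j)p_n(i+1,j+1)\ge p_n(i+1,j)p_n(i,j+1)$. Multiplying such inequalities and
then summing, we see that the law of $n^{-1}(\Pi(n\Lambda_s),\Pi'(n\Lambda_t))$
is TP$_2$. As $n\to\infty$ we obtain (\ref{tp}) for $(\Lambda_s,\Lambda_t)$ and
intervals whose endpoints are not atoms. Monotone limits give it for compact
intervals, and then for all intervals.

\emph{Condition (iii).} Apply Lemma~\ref{lp} under $P_{W\Lambda_t}$, with
$X=\Lambda_t$ and $Z=\Lambda_s/\Lambda_t$. If
$W_a=W\Lambda_t^ae^{-n\Lambda_t}$, the quantity (\ref{bayes}) equals
$E[W_a\Lambda_s]/E[W_a\Lambda_t]$. It decreases from $a$ to $a+1$ exactly when
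\begin{equation}\label{step}
E_{W_a\Lambda_s}[\Lambda_t]\le E_{W_a\Lambda_t}[\Lambda_t],
\end{equation}
which is a case of (\ref{R}). Lemma~\ref{lp}\,b) now gives (iii).
\end{proof}

\begin{remark}\label{bridge}
The last step uses only the countably many inequalities (\ref{step}). By
Proposition~\ref{pin} it can be repeated given $\Lambda_0=x$. So the recency
property implies that, for $0<s<t$ and almost every $x$, the function
$y\mapsto y^{-1}E[\Lambda_s\,|\,\Lambda_0=x,\Lambda_t=y]$ has a decreasing version.
\end{remark}

\begin{proof}[Proof of sufficiency]
This part uses only (\ref{H}) and (i)--(iii). Let $W\in\W_t$ and $s\le t$. We claim
that
\begin{equation}\label{psi}
E_W[\Lambda_t\,|\,\Lambda_u,\ u\le s]=\psi(\Lambda_s)\quad
\text{with $\psi$ increasing}.
\end{equation}
Let $s=s_0<\dots<s_n=t$ include the times in $(s,t]$ that occur in $W$. Let
$g_i(\Lambda_{s_i})$ be the conditional expectation, given $\Lambda_{s_i}$, of the
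product of the factors of $W$ at times $\ge s_i$. Put $\psi_n(x)=x$ and
\[
\psi_{i-1}(\Lambda_{s_{i-1}})=
\frac{E[(\psi_ig_i)(\Lambda_{s_i})\,|\,\Lambda_{s_{i-1}}]}
{E[g_i(\Lambda_{s_i})\,|\,\Lambda_{s_{i-1}}]} .
\]
By (i) we have $\psi=\psi_0$. By (ii) and Lemma~\ref{ltp} each $\psi_i$ is
increasing. This proves (\ref{psi}). Chebyshev's inequality for monotone functions
gives $\Cov_W(\Lambda_s,\psi(\Lambda_s))\ge0$, which is (\ref{A}). With
Lemma~\ref{lw}, this proves the last assertion of the theorem.

It is enough to prove (\ref{R}) when $r<s$ and no time of $W$ lies in $(r,s)$,
since the general case is a finite chain of such steps. By (i), the factors of $W$
at times $\ge s$ do not affect $E_W[\Lambda_r\,|\,\Lambda_s]$. By (iii), this
conditional expectation is then $\Lambda_s\rho(\Lambda_s)$ with $\rho$ decreasing.
Using (\ref{psi}) and Chebyshev's inequality,
\[
E_{W\Lambda_r}[\Lambda_t]
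=\frac{E_{W\Lambda_s}[\rho(\Lambda_s)\psi(\Lambda_s)]}
{E_{W\Lambda_s}[\rho(\Lambda_s)]}
\le E_{W\Lambda_s}[\psi(\Lambda_s)]=E_{W\Lambda_s}[\Lambda_t].\qedhere
\]
\end{proof}

\section{Small-time limits and proof of Theorem \ref{t2}}\label{s4}

In this section $\Lambda$ is as in Theorem~\ref{t2}, so (i)--(iii) hold. We show
that these conditions produce a generator for the time-reversed process. We then
let $a$ and $b$ tend to infinity in the infinitesimal form of (iii).

Let $\pi$ be the law of $\Lambda_0$ and $\bar S$ the closure of $S$ in the compact
space $[0,\infty]$. Put
\[
S^\circ=\{y\in S:\ \pi((0,y])>0,\ \pi([y,\infty))>0\}.
\]
Thus $S^\circ$ is $S$ without its least and greatest points, when these exist and
are not atoms. By ergodicity,
\begin{equation}\label{erg}
\psi(\Lambda_t)=\psi(\Lambda_0)\ \text{a.s.\ for all }t
\quad\Longrightarrow\quad\psi\ \text{is constant $\pi$-a.e.}
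\end{equation}
When a kernel acts on a function, $x$ denotes the variable of integration.

\begin{lemma}\label{feller}
There is a Feller semigroup $\{K_\delta\}$ on $\bar S$ such that
$K_\delta(y,\cdot)$ is a version of the law of $\Lambda_0$ given
$\Lambda_\delta=y$, with the following properties.
\begin{itemize}
\item[a)] $K_\delta(y,\cdot)$ is stochastically increasing in $y$. If $y<w$, and
$g,\tilde g\ge0$ are continuous with the support of $g$ to the left of that of
$\tilde g$, then
$K_\delta\tilde g(y)\,K_\delta g(w)\le K_\delta g(y)\,K_\delta\tilde g(w)$.
\item[b)] For $f\in\mathcal E$, $K_\delta f$ is finite and positive on $S$. If
$M^f_\delta=K_\delta(xf)/K_\delta f$, then $M^f_\delta(y)/y$ is decreasing on $S$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\delta>0$ and start from any regular conditional law $K_\delta$ carried by
$S$. By Lemma~\ref{ltp} and (iii) there is a set $D\subset S$ of full measure,
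hence dense in $\bar S$, on which all moments are finite and
\[
M^f_\delta(y)\le M^f_\delta(y')\le\frac{y'}yM^f_\delta(y)\qquad(y<y').
\]
This holds first for rational $b$, and then for all $f\in\mathcal E$ by
continuity. Put $\Psi_b=-\log K_\delta e^{-bx}$. Integrating in $b$ with $a=0$,
and multiplying over $a<k$ with $b=0$, we get on $D$
\begin{gather}
\Psi_b(y)\le\Psi_b(y')\le(y'/y)\,\Psi_b(y),\label{lap}\\
K_\delta x^k(y)\le K_\delta x^k(y')\le(y'/y)^kK_\delta x^k(y).\label{mom}
\end{gather}
By (\ref{lap}), $K_\delta e^{-bx}$ extends continuously to $S$. Being monotone, it
extends continuously to $\bar S$. The functions $1$ and $e^{-bx}$, $b>0$, span a
dense subspace of $C(\bar S)$. So $K_\delta$ extends to a weakly continuous Markov
kernel on $\bar S$.

By (\ref{mom}), each moment is bounded above and away from zero near each point of
$S$. Uniform integrability then shows that $K_\delta f$ is finite, positive and
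continuous on $S$, and b) follows. Stochastic monotonicity follows from
Lemma~\ref{ltp} and continuity. For the rest of a), use (\ref{tp}), approximate $g$
and $\tilde g$ by step functions, and shrink the two intervals for
$\Lambda_\delta$ to $y$ and $w$.

By (i), the Chapman--Kolmogorov equation holds $\pi$-a.e., hence everywhere by
continuity. As $\delta\to0$ we have $K_\delta e^{-bx}\to e^{-bx}$ in $L^1(\pi)$. By
(\ref{lap}) the convergence holds at each point of $S$, and by monotonicity at each
point of $\bar S$. So $K_\delta g\to g$ pointwise for all $g\in C(\bar S)$, and the
semigroup is Feller.
\end{proof}

\begin{lemma}\label{bound}
For each integer $k\ge1$ the function
\[
r^k_\delta(y)=\frac{K_\delta x^k(y)-y^k}{\delta\,y^k}
\]
is decreasing on $S$. For $y_1,y_2\in S^\circ$ it is bounded on $S\cap[y_1,y_2]$,
uniformly in $\delta>0$.
\end{lemma}

\begin{proof}
Monotonicity follows from (\ref{mom}), which now holds on $S$. Write
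$r=r^k_\delta$ and $\nu(dy)=y^k\pi(dy)/E\Lambda_0^k$. Stationarity gives
$\int r\,d\nu=0$. Let $\chi(x)=1-e^{-x}$ and
\[
g(y)=E\Big[\int_0^\tau\chi(\Lambda_t)\,dt\,\Big|\,\Lambda_0=y\Big].
\]
This function is bounded, and it has an increasing version by Lemma~\ref{ltp}.
Since $g/\tau\to\chi$ in $L^2(\pi)$ as $\tau\to0$, we can fix $\tau$ so that $g$ is
not a.e.\ constant. By the Markov property,
\[
\int g\,(K_\delta x^k-x^k)\,d\pi
=E\Big[\Lambda_0^k\Big(\int_\delta^{\tau+\delta}\chi(\Lambda_t)\,dt
-\int_0^\tau\chi(\Lambda_t)\,dt\Big)\Big].
\]
Hence $|\int gr\,d\nu|\le2$.

Let $q$ be the quantile function of $\nu$ and $A(u)=\int_0^ur(q(v))\,dv$. Then $A$
is concave, $A(0)=A(1)=0$, and $\max A=\frac12\int|r|\,d\nu$. Concavity gives
$A(u)\ge u(1-u)\max A$. Integrating by parts,
\[
2\ge-\int gr\,d\nu=\int_{(0,1)}A\,d(g\circ q)
\ge\frac12\int|r|\,d\nu\int_{(0,1)}u(1-u)\,d(g\circ q)(u).
\]
The last integral is positive and does not depend on $\delta$. So
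$\int|r|\,d\nu\le C$ uniformly in $\delta$. Since $r$ is decreasing,
$-C/\nu([y,\infty))\le r(y)\le C/\nu((0,y])$ for $y\in S^\circ$.
\end{proof}

The next lemma adapts the argument of \cite{KM} to our setting.

\begin{lemma}\label{skip}
Let $y\in\bar S$, $w\in S$ and $y<w<z$. Then
$\sup_{y'\le y}K_\delta(y',[z,\infty])=o(\delta)$ as $\delta\to0$. Likewise, if
$z<w<y$, then $\sup_{y'\ge y}K_\delta(y',[0,z])=o(\delta)$.
\end{lemma}

\begin{proof}
We may suppose that $[z,\infty]$ meets $\bar S$, so that $w\in S^\circ$. Choose
$g,\tilde g$ as in Lemma~\ref{feller}\,a), with $g(y)=0$, $g(w)=1$, and
$\tilde g=1$ on $[z,\infty]$. Since $\tilde g\le C(x-w)^2$, Lemma~\ref{bound} gives
$K_\delta\tilde g(w)=O(\delta)$. Also $K_\delta g(y)\to0$ and $K_\delta g(w)\to1$.
So $K_\delta\tilde g(y)=o(\delta)$, and stochastic monotonicity gives the
supremum. The other case is symmetric.
\end{proof}

We can now pass to the limit. By Lemma~\ref{bound} and Helly's theorem there is a
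sequence $\delta_n\to0$ along which $r^k_{\delta_n}(y)$ converges for all $k$ and
all $y\in S^\circ$. Put $\beta(y)=y\lim_nr^1_{\delta_n}(y)$ and
\[
y^+=\inf\{z\in S:z>y\},\qquad y^-=\sup\{z\in S:z<y\},
\]
with the value $y$ when the set is empty. For $y\in S^\circ$ consider the measures
\[
\gamma_{n,y}(dz)=\delta_n^{-1}(z-y)^2K_{\delta_n}(y,dz).
\]
Their moments are linear combinations of the numbers $r^k_{\delta_n}(y)$, so they
all converge. By Lemma~\ref{skip} every weak limit point is carried by
$\{y^-,y,y^+\}$, and is therefore determined by its moments. Hence $\gamma_{n,y}$
converges to a finite measure $\gamma_y$ on $\{y^-,y,y^+\}$, and so do the
integrals of continuous functions of polynomial growth.

For $f(x)=x^ae^{-bx}$ we have
\[
M^f_\delta(y)-y=\frac1{K_\delta f(y)}\int\Big[(z-y)f(y)
+(z-y)^2\,\frac{f(z)-f(y)}{z-y}\Big]K_\delta(y,dz).
\]
Divide by $\delta y$ and let $\delta=\delta_n\to0$. By Lemma~\ref{feller}\,b), the
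function
\begin{equation}\label{key}
R_{a,b}(y)=\frac{\beta(y)}y+\frac1y\int
\frac{(z/y)^ae^{-b(z-y)}-1}{z-y}\,\gamma_y(dz)
\end{equation}
is decreasing on $S^\circ$ for all $a$ and $b$. The integrand at $z=y$ is $a/y-b$.

\begin{proposition}\label{gaps}
If $u<v$ are consecutive points of $S$, then $u,v\in S^\circ$,
$\gamma_u(\{v\})>0$ and $\gamma_v(\{u\})>0$. Moreover, $y^+/y$ is decreasing and
$y-y^-$ is increasing on $S^\circ$.
\end{proposition}

\begin{proof}
Both $(0,u]$ and $[v,\infty)$ have positive mass, so $u,v\in S^\circ$. By
stationarity we may define
\begin{equation}\label{flux}
\varphi(t)=P(\Lambda_t\le u<\Lambda_0)=P(\Lambda_0\le u<\Lambda_t).
\end{equation}
This function is subadditive and $\varphi(0+)=0$. By (\ref{erg}), $\varphi(t)>0$
for some $t$. Hence $\liminf_{\delta\to0}\varphi(\delta)/\delta\ge\varphi(t)/t>0$.
By stochastic monotonicity, $K_\delta(u,[v,\infty])$ and $K_\delta(v,[0,u])$ are
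both at least $\varphi(\delta)$. This proves the first assertion.

It follows from (\ref{key}) that, as $a\to\infty$, $R_{a,0}(y)$ is asymptotic to a
positive multiple of $(y^+/y)^a$ if $y^+>y$, and is $O(a)$ otherwise. Similarly,
$-R_{0,b}(y)$ is asymptotic to a positive multiple of $e^{b(y-y^-)}$ if $y^-<y$,
and is $O(b)$ otherwise. Thus
\[
\frac{y^+}y=\lim_{a\to\infty}\max\{R_{a,0}(y),1\}^{1/a},\qquad
e^{y-y^-}=\lim_{b\to\infty}\max\{-R_{0,b}(y),1\}^{1/b},
\]
and the second assertion follows from the monotonicity of $R_{a,b}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Since $S$ is closed in $(0,\infty)$, either it has two consecutive points or it is
an interval.

\emph{Case 1: $S$ has consecutive points $u<v$.} Let $y\in S^\circ$. By
Proposition~\ref{gaps}, $y^+\ge(v/u)y$ if $y\le u$, and $y-y^-\ge v-u$ if $y\ge v$.
So $S^\circ$, and hence $S$, has no accumulation point in $(0,\infty)$. Every point
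of $S$ is then an atom, and $S=S^\circ=\{\lambda_j\}$. Proposition~\ref{gaps} gives
the two monotonicity properties of the levels.

The matrices $K_\delta(i,j)$ form a standard transition function, so the rates
$k_{ij}=\lim_{\delta\to0}K_\delta(i,j)/\delta$ exist for $i\ne j$. For $|i-j|=1$
they are finite and positive, by Lemma~\ref{bound} and Proposition~\ref{gaps}. By
Lemma~\ref{skip}, all other jumps from $i$ have total probability $o(\delta)$. The
same lemma and (\ref{flux}) give $\pi_ik_{i,i+1}=\pi_{i+1}k_{i+1,i}$. The forward
transition function is $\pi_jK_\delta(j,i)/\pi_i$, so it has the same conservative
tridiagonal rate matrix. This is a).

\emph{Case 2: $S$ is an interval, with interior $I$.} Now $\gamma_y$ is carried by
$\{y\}$; call its mass $\sigma^2(y)$. Then (\ref{key}) reads
\[
R_{a,b}(y)=\frac{\beta(y)}y+a\,\frac{\sigma^2(y)}{y^2}-b\,\frac{\sigma^2(y)}y .
\]
Taking $a=b=0$, then $a\to\infty$, and then $b\to\infty$ with $a=0$, we obtain
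(\ref{vol}) on $S^\circ$. In particular $\sigma$ is continuous and $\beta$ is
locally bounded on $I$. Also, if $\sigma$ vanishes at one point of $S^\circ$, it
vanishes at all of them.

Let $\psi$ be smooth, with $\psi'$ compactly supported in $I$, and put
$L\psi=\frac12\sigma^2\psi''+\beta\psi'$. Then
$(K_{\delta_n}\psi-\psi)/\delta_n\to L\psi$ pointwise and boundedly on $\bar S$.
On a compact subinterval of $I$ with the support of $\psi'$ in its interior, this
follows from Taylor's formula and Lemma~\ref{bound}. Outside it, it follows from
Lemma~\ref{skip}. Applying $\int_0^tK_s\,ds$ and passing to the limit, we get
\begin{equation}\label{dynkin}
K_t\psi-\psi=\int_0^tK_sL\psi\,ds .
\end{equation}

Suppose that $\sigma\equiv0$. Integrating (\ref{dynkin}) against $\pi$ gives
$\int\beta\psi'\,d\pi=0$ for all such $\psi$. So $\beta=0$ $\pi$-a.e.\ on $I$, and
$K_t\psi=\psi$ $\pi$-a.e. Then $E[(\psi(\Lambda_t)-\psi(\Lambda_0))^2]=0$, contrary
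to (\ref{erg}). Hence $\sigma>0$ on $S^\circ$.

Suppose next that an endpoint $y$ of $S$ is an atom, so that $y\in S^\circ$. Since
$x-y$ has constant sign on $\bar S$, Lemma~\ref{bound} gives
$K_\delta|x-y|(y)=O(\delta)$. So
$\gamma_{n,y}((y-\varepsilon,y+\varepsilon))\le C\varepsilon$ for all
$\varepsilon>0$, and $\sigma(y)=0$. This has been excluded, so $\pi(I)=1$.

Let $Y$ be the Feller process with semigroup $K$, and $d$ a metric for $\bar S$.
Lemma~\ref{skip}, applied on a finite grid, gives
$\sup_yK_\delta(y,\{z:d(y,z)>\varepsilon\})=o(\delta)$ for each $\varepsilon>0$.
This implies that $Y$ has continuous paths \cite[Proposition 4.2.9]{EK}. By
(\ref{dynkin}), inside $I$ it is the nondegenerate diffusion with generator $L$. It
does not reach $\infty$ from $I$, since $\beta(x)\le Cx$ and $\sigma(x)\le Cx$ for
large $x$. No accessible endpoint is absorbing, since $\pi$ is invariant and
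$\pi(I)=1$.

So $Y$ is a regular diffusion without absorbing points on the union of $I$ and the
accessible endpoints. Such a diffusion is symmetric with respect to its speed
measure \cite[\S4.11]{IM}, and an invariant probability must be the normalized
speed measure \cite[Chapter 23]{Kal}. Hence $Y$ started from $\pi$ is reversible.
It is the time reversal of $\Lambda$, so it has the law of $\Lambda$. This is b).
\end{proof}

\section{Log-concave weights and proof of Theorem \ref{t3}}\label{s5}

For a stationary Markov process, the weight in (iii) may be replaced by
$\phi(\Lambda_s)=E[W\,|\,\Lambda_s]$. In each of the three models we show that
$\phi$ is log-concave in a suitable coordinate, and deduce (iii) from this. The
following fact is classical \cite{KPB,Ka}; we recall its proof.

\begin{lemma}\label{lc}
For $q>0$ let $V_q$ be gamma with shape $q$ and fixed scale, or else Poisson with
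mean $q$. Let $\phi$ be positive, log-concave and of polynomial growth on the range
of $V_q$. Then $m(q)=E\phi(V_q)$ is log-concave.
\end{lemma}

\begin{proof}
Both families increase with $q$ in the likelihood ratio order. Put
$H(x,q)=E\phi(x+V_q)$. For $x<x'$ the ratio $\phi(x'+\cdot)/\phi(x+\cdot)$ is
decreasing, so $H(x',q)/H(x,q)$ is decreasing in $q$. Equivalently,
$H(x,q')/H(x,q)$ is decreasing in $x$ when $q<q'$. Both families are convolution
semigroups, so $m(v+q')/m(v+q)=EH(V_v,q')/EH(V_v,q)$. This is decreasing in $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
a) Let $\Lambda=Ce^{\kappa X}$, with $X$ an Ornstein--Uhlenbeck process. Condition
(i) is clear, and (ii) holds because $X_s$ and $X_t$ are jointly normal with
correlation $\rho\in(0,1)$. A weight $W\in\W_s$ is a log-concave function of
finitely many values of $X$. Marginals of log-concave functions are log-concave
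\cite{Pr}, so $\phi(x)=E[W\,|\,X_s=x]$ is log-concave. Under $P_W$, given $X_t=y$,
the density of $X_s-y$ at $v$ is proportional to
\[
\phi(v+y)\exp\Big(-\frac{(v+(1-\rho)y)^2}{2(1-\rho^2)}\Big).
\]
Each factor is a log-concave function of $v$ that moves to the left as $y$ grows.
So this law decreases with $y$ in the likelihood ratio order. Hence
$E_W[e^{\kappa(X_s-y)}\,|\,X_t=y]$ is decreasing, which is (iii).

Conversely, let $F(X)$ have the recency property. By Theorem~\ref{t1}, $X$ is
Markov. Its correlation function is then multiplicative, so it is $e^{-\theta|t|}$
\cite{Do42}, with $\theta>0$ by ergodicity. Fix $\tau\in(0,1)$. Given $X_0=x$ and
$X_t=y$, the variable $X_{\tau t}$ is normal with variance less than $1$. As
$t\to0$ its mean tends to $(1-\tau)x+\tau y$ and its variance to $0$. Since $F$ is
increasing and $F(X_0)\in L^2$, we have $F(x)\le C'e^{x^2/3}$. Hence
\[
E[F(X_{\tau t})\,|\,X_0=x,X_t=y]\,/\,F(y)
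\]
is continuous in $(x,y)$, and it tends to $F((1-\tau)x+\tau y)/F(y)$ as $t\to0$. By
Remark~\ref{bridge} and continuity, both functions are decreasing in $y$ for every
$x$.

Given $w,y\in\mathbb R$ and $v>0$, choose $x$ with $(1-\tau)x+\tau y=w$. We get
$F(w+\tau v)/F(w)\le F(y+v)/F(y)$. Let $\tau\uparrow1$, and then exchange $w$ and
$y$. It follows that $F(y+v)/F(y)$ does not depend on $y$. Since $F$ is continuous,
$\log F$ is affine.

\medskip
b) By It\^o's formula, $Z^p$ has $\sigma^2(x)=2\theta p^2x^{2-1/p}$. For $p<1$ this
contradicts (\ref{vol}). Let now $p\ge1$.

We use the usual description of the transition law of the reversible process $Z$.
Let $\rho=e^{-\theta(t-s)}$. Given $Z_t=y$, the variable $Z_s$ is distributed as
$V_{\alpha+J}$. Here $V_q$ is gamma with shape $q$ and scale $1-\rho$, and $J$ is
an independent Poisson variable with mean $u=\rho y/(1-\rho)$. Call this kernel
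$K$. It is a composition of two TP$_2$ kernels, so (ii) holds.

By two applications of Lemma~\ref{lc}, $K$ preserves the class of positive
log-concave functions of polynomial growth. The factors $z^{ap}e^{-bz^p}$ of a
weight belong to this class because $p\ge1$. By induction on the number of factors,
so does $\phi(z)=E[W\,|\,Z_s=z]$. Put
\[
m(q)=E\phi(V_q),\qquad c_j=m(\alpha+j+p),\qquad
w_j=\frac{\Gamma(\alpha+j+p)}{\Gamma(\alpha+j)} .
\]
Since $E[V_{\alpha+j}^p\phi(V_{\alpha+j})]=(1-\rho)^pw_jc_j$, the function in (iii)
is
\begin{equation}\label{two}
\frac{K(x^p\phi)(y)}{y^pK\phi(y)}
=\rho^p\cdot\frac{E[c_J]}{E[m(\alpha+J)]}\cdot\frac{E_Q[w_J]}{u^p},
\end{equation}
where $Q$ is the law with $Q(J=j)$ proportional to $c_ju^j/j!$.

By Lemma~\ref{lc}, $m$ is log-concave, so $c_j/m(\alpha+j)$ is decreasing in $j$.
The middle factor in (\ref{two}) is therefore decreasing in $u$. As
$u\frac d{du}E_Q[w_J]=\Cov_Q(J,w_J)$, the last factor is decreasing provided that
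\begin{equation}\label{cov}
\Cov_Q(J,w_J)\le p\,E_Q[w_J].
\end{equation}
The sequence $\eta_j=uc_{j+1}/c_j$ is decreasing, $w_j$ is increasing, and
$(j+1)Q(J=j+1)=\eta_jQ(J=j)$. With $w_{-1}=0$, Chebyshev's inequality gives
\[
E_Q[Jw_{J-1}]=E_Q[\eta_Jw_J]\le E_Q[\eta_J]\,E_Q[w_J]=E_Q[J]\,E_Q[w_J].
\]
So $\Cov_Q(J,w_J)\le E_Q[J(w_J-w_{J-1})]$. Finally,
\[
j(w_j-w_{j-1})=\frac{jp}{j+\alpha+p-1}\,w_j\le p\,w_j .
\]
This proves (\ref{cov}), and hence (iii).

\medskip
c) Here $J$ is a reversible birth-death chain, and such chains have TP$_2$
transition matrices \cite{KM,Ka}. Let $K^{(n)}$ be its transition matrix over the
time $t-s$, and $(p_{ij})$ that of a single copy. Let $\phi$ be positive and
log-concave on $\{0,\dots,n\}$. For $0\le j<n$ put
\[
B_j=K^{(n-1)}\phi(j),\qquad r_j=K^{(n-1)}[\phi(\cdot+1)](j)/B_j .
\]
By total positivity $r_j$ is decreasing. Singling out one copy, we get
\[
K^{(n)}\phi(j+1)=(p_{11}r_j+p_{10})B_j,\qquad
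K^{(n)}\phi(j)=(p_{01}r_j+p_{00})B_j .
\]
Since $p_{11}p_{00}\ge p_{10}p_{01}$, the ratio of these two numbers is decreasing
in $j$. So $K^{(n)}$ preserves log-concavity. The factors $f(\ell+\kappa j)$ of a
weight are log-concave, and therefore so is $\phi(j)=E[W\,|\,J_s=j]$.

Use the weight $\phi(J_s)$ and condition on the states at time $t$, with $J_t=j$. A
copy in state $1$ was in state $0$ at time $s$ with probability
$\varepsilon_j=p_{10}/(p_{11}r_{j-1}+p_{10})$, which is increasing in $j$. A copy in
state $0$ was in state $1$ with probability
$\varepsilon'_j=p_{01}r_j/(p_{01}r_j+p_{00})$, which is decreasing. With
$\varepsilon_0=\varepsilon'_n=0$, the function in (iii) is
\[
1-\frac{\kappa j}{\ell+\kappa j}\,\varepsilon_j
+\frac{\kappa(n-j)}{\ell+\kappa j}\,\varepsilon'_j ,
\]
and it is decreasing in $j$.
\end{proof}

\section{Discussion and concluding remarks}\label{s6}

Theorem~\ref{t1} explains why the change-point model needs no assumption on the
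shape of $G$. If $\Lambda$ takes only two values $\lambda_0<\lambda_1$, the function
in (iii) is at least $1$ at $\lambda_0$ and at most $1$ at $\lambda_1$. So (iii) is
automatic, and (i) and (ii) are clear when there is a single upward jump. This
recovers the inequality of \cite{DS} for fixed levels and continuous $G$.

Levels $\lambda_i(k)$ that depend on the number $k$ of past arrivals are outside our
model. We only point out that the auxiliary assumption in the proof of \cite{DS},
that $\lambda_1(k)-\lambda_0(k)$ increases with $k$, cannot simply be dropped, as is
done there. Take $\lambda_0(0)=\lambda_0(1)=1$, $\lambda_1(0)=2$,
$\lambda_1(1)=3/2$ and $G(1)=G(4)=1/2$. After a single arrival at $t_1\in(1,4)$, the
odds at time $4$ that the change has occurred are proportional to $e^{-t_1/2}$.

We give two applications of our results.

\medskip
\textbf{Example} \textit{(An application in insurance)}. Let $N$ count the claims of
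a policyholder, so that $\mu_t$ is the Bayesian premium rate. The recency property
says that an old claim never costs more than a recent one. By Theorem~\ref{t3}, this
is guaranteed by the square-root model, and by the log-Gaussian model with
exponential correlation.

Several other common models violate it for some exposure and some pair of
histories. By Theorem~\ref{t3}\,a), this is the case for every other stationary
ergodic log-Gaussian model with continuous covariance, and for the logistic link. By
Theorem~\ref{t2}, it is the case for stationary shot noise with exponential decay and
exponential shots, which has jumps and a continuous range. It is even enough to add a
constant $\ell>0$ to a square-root or exponential Ornstein--Uhlenbeck rate. Then
$\sigma(x)/x\to0$ as $x\downarrow\ell$, contrary to (\ref{vol}).

\medskip
\textbf{Example} \textit{(An application in optics)}. Photon counts from thermal
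light are often modelled by $\Lambda=X_1^2+\dots+X_d^2$. Let the $X_i$ be independent
copies of a Gaussian process as in Theorem~\ref{t3}\,a), with correlation function
$\rho$. Then $E[\Lambda_t-d\,|\,\Lambda_0]=\rho(t)^2(\Lambda_0-d)$. If $\Lambda$ is
Markov, $\rho^2$ is therefore multiplicative, and $\rho(t)=e^{-\theta|t|}$. In that
case $\Lambda/2$ is a square-root diffusion with $\alpha=d/2$. By Theorems~\ref{t1}
and \ref{t3}\,b), the recency property holds if and only if $\rho$ is exponential,
that is, if and only if the spectral line is Lorentzian.

\medskip
Ergodicity cannot be removed from Theorem~\ref{t2}. If $\Lambda_t=\Theta$ for all
$t$, then (\ref{rec}) holds with equality, whatever the support of $\Theta$.

Finally, the conditions on the levels and coefficients in Theorem~\ref{t2} are
necessary, and we do not claim that they are sufficient. The exact criterion is that
of Theorem~\ref{t1}. Beyond the families of Theorem~\ref{t3}, we have not reduced it
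to an explicit condition on the jump rates or on the pair $(\beta,\sigma)$.

\end{document}
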